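\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\artanh}{artanh}
\title{Who Keeps the Record Current?\\Paywalls, a Changing State, and Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\citet{kl2026} study an archive of past decisions that is sold to privately informed individuals and records only its buyers. We let the binary state in their symmetric model switch with probability $\kappa$ per period, with at most one sale per period and fees that depend only on the date. If only final actions are recorded and the private log-likelihood ratio has a log-concave density, the archive's error converges to one half for every $\kappa>0$ and every sequence of positive fees, however small. We find the exact condition on signals for this collapse. Their remedy, recording a preliminary choice, sustains an initially informative archive at small constant fees when $\kappa<1/6$. With log-concave signals it fails at all positive fees when $\kappa\geq1/6$. No symmetric rule that records only buyers and pays nothing for reports works when $\kappa\geq1/4$, while a simple rule without lotteries works at small constant fees for every $\kappa<1/4$. Neither threshold depends on the precision of private signals.
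\end{abstract}

\section{Introduction}\label{sec:intro}

Advice goes out of date. A supplier that was reliable last year may be unreliable now, and a sound investment may have become a poor one. A service that sells access to earlier decisions therefore holds a depreciating asset. It may hope that its customers will replace what is lost, since each of them brings fresh private information and leaves a new decision behind.

\citet{kl2026}, henceforth KL, point out that these customers are selected. A person pays for the history only if it might change her mind, so those with the strongest private information stay outside. With a fixed state, KL prove that a fee bounded away from zero prevents a record of buyers' final actions from revealing the state. They also prove that complete learning returns if each buyer makes a consequential preliminary choice and that choice is recorded. With a fixed state, however, selection can do only limited harm. The record keeps what its founders knew, and KL's lower bound on its error vanishes with the fee.

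This paper determines how far both conclusions extend when the state can change. We keep KL's symmetric signals and hidden archive. The state switches with probability $\kappa$ between periods, at most one person buys in each period, and the fee is any positive function of the date. The record must now acquire information as quickly as it loses it. There is also a feedback: a staler record attracts only less informed buyers, who have less to add to it.

For a record of final actions, the failure of learning becomes total. Suppose that the private log-likelihood ratio has a log-concave density, as it does with Gaussian signals. Then the greatest confidence the record can have at any date is exactly the depreciated confidence of its strongest founding history. Its error converges to one half for every $\kappa>0$ and every schedule of positive fees. The same holds for a larger class of signals, described by one inequality, and for no signal distribution outside that class (Theorem~\ref{thm:final}). By comparison, a free and open record with unbounded private beliefs has a long-run error that vanishes with $\kappa$. An arbitrarily small fee thus makes the difference between almost perfect guidance and none.

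Preliminary choices repair this failure up to a definite rate of change. If $\kappa<1/6$, any informative founding record can be sustained forever at a small constant fee. If $\kappa\geq1/6$ and signals are log-concave, the record collapses under every schedule of positive fees (Theorem~\ref{thm:prelim}). The number $1/6$ is the same for nearly useless signals and for nearly perfect ones. The strength of the evidence that buyers bring is limited by the confidence of the record, whatever the rest of the population may know.

One can improve on preliminary choices, but only so far. If $\kappa\geq1/4$, the record collapses for every signal distribution under every symmetric rule that records only buyers and does not pay for their reports. This bound is exact. A rule that has the buyer file a contingent instruction sustains the record at small constant fees for every $\kappa<1/4$, and it sacrifices no decision accuracy (Theorem~\ref{thm:limit}). Table~\ref{tab:thresholds} collects the three thresholds.

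\begin{table}[htbp]
\centering\small
\caption{Recording rules with log-concave signals and an informative founding record}
\begin{tabular}{lcc}
\toprule
What a buyer contributes & Supremal factor by which an entry & Some constant fee\\
 & raises the greatest confidence & sustains the record\\
\midrule
Final action & $1$ & for no $\kappa>0$\\
Preliminary and final choices & $3/2$ & if and only if $\kappa<1/6$\\
Contingent instruction & $2$ & if and only if $\kappa<1/4$\\
\bottomrule
\end{tabular}
\label{tab:thresholds}
\end{table}

\subsection{Relation to the literature}

The model belongs to the literature on observational learning begun by \citet{banerjee1992} and \citet{bhw1992}, in which \citet{smith2000} identify the role of unbounded private beliefs. \citet{kultti2007} and \citet{song2016} make observation costly, and \citet{sato2025} study a seller who prices the history. In Song's model, those who decline to observe can still be observed. The link between purchase and contribution is due to KL, as are the cutoff form of entry, its neutrality, the preliminary-choice rule and the sampling of nonbuyers. Their paper is the closest to this one. Because its state is fixed, its archive can only improve, and the question of survival does not arise.

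Our state process is that of \citet{mos1998}. They show that cascades on a free record are temporary: old actions lose weight until private signals matter again. \citet{huang2026} compares the volatility of actions and states in that model, and \citet{dgh2023} study a changing state on a network. \citet{lpv2024} combine free samples of past actions with costly private signals. Following the logic of \citet{gs1980}, an uninformative history in their model prompts agents to acquire new information. Both there and in \citet{mos1998}, staleness corrects itself. Behind a paywall it reinforces itself, because the people who could correct the record leave the market.

One step in our argument has a known counterpart. In the standard model, \citet{hh2012} characterize the absence of finite-time cascades by hazard-rate conditions, and \citet{sst2021} obtain monotonicity of the posterior in the prior from log-concavity of the log-likelihood ratio. The idea that a belief need not jump into a cascade region comes from that work, and Proposition~\ref{prop:public} uses the monotonicity argument directly. Here the boundary of the cascade region is set by demand and moves with the record. Lemma~\ref{lem:cross} gives the exact condition under which no such boundary can be crossed.

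Section~\ref{sec:model} sets out the model and treats final actions. Section~\ref{sec:more} derives the thresholds for richer entries. Section~\ref{sec:outside} allows outside information and an informed provider, and Section~\ref{sec:conclusion} discusses the scope of the results. All proofs are in the appendix.

\section{The environment and a record of final actions}\label{sec:model}

\subsection{A changing state and the record}

Periods are $t=0,1,2,\ldots$. The state $\theta_t\in\{-1,+1\}$ is initially uniform and switches between periods with probability $\kappa\in(0,1/2)$, independently of everything that has gone before. Write $\lambda=1-2\kappa$. An individual acts once and receives one if her action matches the current state, less any fee she pays.

Each individual first observes a private log-likelihood ratio $X$ for the current state. Given the states, signals are independent of each other and of the founding record. As in KL, the densities satisfy $f_+(x)=e^xf_-(x)=f_-(-x)$. They are continuous and positive on $(-\bar x,\bar x)$ and zero elsewhere, where $0<\bar x\leq\infty$. Equivalently,
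\begin{equation}
 f_\pm(x)=e^{\pm x/2}g(x)\quad\text{with $g$ even.}
 \label{eq:signals}
\end{equation}
Signals are \emph{regular} if $g$ is nonincreasing on $[0,\infty)$. They are \emph{log-concave} if $f_+$ is log-concave. In that case $g$ is even and log-concave, so they are also regular. Gaussian signals and the signals in KL's worked example are log-concave.

We describe a belief by the expectation of the state. The private belief is $S=\tanh(X/2)$. Its strength $|S|$ is independent of the state and has distribution function $D$ on $[0,\bar s]$, where $\bar s=\tanh(\bar x/2)$. Given $|S|=s$, its sign is correct with probability $(1+s)/2$. Conditionally independent beliefs combine according to
\begin{equation}
 m\oplus s=\frac{m+s}{1+ms},\qquad\text{so that}\qquad \tanh y\oplus\tanh z=\tanh(y+z).
 \label{eq:oplus}
\end{equation}

The archive $\HH_t$ holds the founding record and the dated entries from periods before $t$. Let
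\begin{equation}
 M_t=\E[\theta_t\mid\HH_t],\qquad k_t=\operatorname{ess\,sup}|M_t|,\qquad e_t=\tfrac12(1-\E|M_t|).
 \label{eq:belief}
\end{equation}
We call $k_t$ the \emph{ceiling}. The number $e_t$ is the error of a decision based on the archive alone. The founding record is a symmetric experiment about $\theta_0$ with $|M_0|<1$ almost surely. It is \emph{informative} if $k_0>0$.

Access in period $t$ costs $c_t>0$, where $(c_t)$ is any deterministic sequence. This covers constant fees, KL's myopic fees, and the plan of a forward-looking provider who conditions only on the date. A buyer reads all of $\HH_t$ and contributes one entry. Nonbuyers contribute nothing. There is at most one sale per period, under either of two protocols. With a \emph{queue}, individuals arrive within the period until one buys, and the period passes without a sale if demand is zero. This is KL's timing, with a possible switch between consecutive entries. With \emph{single arrivals}, one individual arrives per period, and she does not know before paying which earlier periods had sales. Results hold for both protocols unless we say otherwise.

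\subsection{Entry and the ceiling}

The first lemma restates KL's description of entry in a form suited to the dynamics.

\begin{lemma}\label{lem:entry}
The value of access to an individual of strength $s$ is
\begin{equation}
 V_t(s)=\tfrac12\E\,(|M_t|-s)_+.
 \label{eq:value}
\end{equation}
Up to null ties, she buys if and only if $s<\beta_t$, where
\begin{equation}
 \beta_t=\min\{s\geq0:V_t(s)\leq c_t\}\leq k_t.
 \label{eq:cutoff}
\end{equation}
Her purchase decision is independent of the state and the archive.
\end{lemma}

The inequality $\beta_t\leq k_t$ holds at every positive fee. Nobody pays for a record that is sure to be less confident than she is.

We say that the record \emph{collapses} if $k_t\to0$. Its error then tends to one half, and its value tends to zero for every type. A constant fee $c$ \emph{sustains} the record if $\liminf_t\beta_t>0$. In that case expected revenue per period is eventually bounded away from zero, and eventually $e_t<1/2-c$.

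Let $M_t'=\E[\theta_t\mid\HH_{t+1}]$ be the archive's belief at the end of period $t$. Then
\begin{equation}
 M_{t+1}=\lambda M_t'.
 \label{eq:decay}
\end{equation}
The passage of time lowers the ceiling by the factor $\lambda$. Survival depends on whether an entry can raise it enough to compensate.

\subsection{Why final actions do not keep the record current}

Suppose that an entry consists of the buyer's final action, $\sgn(S+M_t)$. If $|M_t|\geq\beta_t$, every buyer follows the archive and the belief does not move. The ceiling can therefore rise only if a weaker history jumps across the cutoff. The relevant condition on signals is
\begin{equation}
 s(1-s^2)D'(s)\leq2D(s)\qquad\text{for all }s\in(0,\bar s).
 \label{eq:condition}
\end{equation}

\begin{lemma}\label{lem:cross}
Suppose that only final actions are recorded. Under \eqref{eq:condition}, $|M_t|\leq\beta_t$ implies $|M_t'|\leq\beta_t$. If the inequality in \eqref{eq:condition} fails at $s=\beta$, then at cutoff $\beta$ a positive action takes some belief $m\in(0,\beta)$ strictly above $\beta$. Regular signals satisfy \eqref{eq:condition}.
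\end{lemma}

Near the cutoff, agreement is informative because it rules out the few buyers strong enough to disagree. Condition~\eqref{eq:condition} limits the number of these marginal buyers relative to all buyers. It fails when signal strengths are sufficiently bunched away from zero. For example, $D(s)=(s+49s^3)/50$ violates it at $s=1/4$.

\begin{theorem}\label{thm:final}
Suppose that only final actions are recorded.
\begin{enumerate}
\item[(i)] If \eqref{eq:condition} holds, then for every $\kappa$, every founding record and every schedule of positive fees,
\begin{equation}
 k_t=\lambda^tk_0,\qquad e_t\geq\tfrac12(1-\lambda^tk_0).
 \label{eq:collapse}
\end{equation}
Total undiscounted revenue is at most $k_0/(4\kappa)$.
\item[(ii)] If \eqref{eq:condition} fails, there are $\beta>0$ and $\bar\kappa>0$ such that, for every $\kappa<\bar\kappa$, some founding record and some schedule of positive fees give $\beta_t=\beta$ at all dates. With single arrivals, the fee can be taken constant.
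\end{enumerate}
\end{theorem}

In part (i), buyers may contradict the record, and their actions may improve its weaker realizations. They never make it as confident as it would need to be to outlast its strongest founding history. A single founder of accuracy $(1+k_0)/2$, followed by no entries at all, attains the error bound in \eqref{eq:collapse}. For instance, with $\kappa=0.01$ and a fee of $0.10$, no founding record supports a sale from period $80$ onward. Part (ii) shows that \eqref{eq:condition} is exactly the condition for collapse to be unavoidable.

The loss is caused by the paywall. For comparison, we record the behavior of the standard model.

\begin{proposition}\label{prop:open}
Suppose that private beliefs are unbounded and that in each period one individual reads the archive for free and has her action recorded, whatever her signal. Then $\lim_{\kappa\to0}\limsup_te_t=0$.
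\end{proposition}

With Gaussian signals and slow change, the long-run error is thus close to zero for an open record and equal to one half at every positive fee.

\section{Recording more than the final action}\label{sec:more}

\subsection{Preliminary choices}

Under KL's rule, a buyer commits to a preliminary choice before access and makes a revised choice afterward. The first is implemented with probability $\varepsilon_t\in(0,1)$, and both are recorded. Their Proposition~2 shows that the optimal choices are $\sgn S$ and $\sgn(S+M_t)$, and that the value of access is multiplied by $1-\varepsilon_t$. That argument concerns a single period and applies here unchanged. We let $c_t$ denote the effective fee, which is the posted fee divided by $1-\varepsilon_t$, so that \eqref{eq:cutoff} still describes entry.

\begin{theorem}\label{thm:prelim}
Suppose that preliminary and revised choices are recorded.
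\begin{enumerate}
\item[(i)] If $\kappa<1/6$, then for every signal distribution and every informative founding record there is $\bar c>0$ such that each constant effective fee $c\in(0,\bar c)$ sustains the record.
\item[(ii)] If $\kappa\geq1/6$ and signals are regular, the record collapses for every founding record and every schedule of positive fees.
\end{enumerate}
\end{theorem}

To see where the threshold comes from, consider a record with a low ceiling $k$. At a very small fee, buyers' strengths are nearly uniform on $[0,k]$, so a preliminary choice has strength close to $k/2$. A choice that agrees with the most confident history raises the ceiling to about $3k/2$. This outweighs depreciation when $3\lambda/2>1$, that is, when $\kappa<1/6$. Regularity ensures that the factor is smaller than $3/2$ at every positive ceiling.

Part (i) requires more than a high ceiling, since a constant fee is paid only if confident histories are sufficiently likely. The proof shows that a run of agreeing choices of fixed length restores confidence from any starting belief. This bounds the value of access from below uniformly over time. The resulting $\bar c$ can be very small when $\kappa$ is near the threshold.

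\subsection{Pricing and accuracy}

KL obtain complete learning under two policies: any constant effective fee below $V_0(0)$, and the \emph{myopic} fee, which maximizes current revenue per arrival, $c_tD(\beta_t)$. Both continue to work when change is slow. At faster rates of change, the myopic provider destroys a record that could have been sustained.

\begin{proposition}\label{prop:pricing}
Suppose that preliminary and revised choices are recorded and the founding record is informative.
\begin{enumerate}
\item[(i)] Fix either a constant effective fee in $(0,V_0(0))$ or myopic pricing. There are $\bar\kappa>0$ and $C<\infty$ such that, for all $\kappa<\bar\kappa$, cutoffs are bounded away from zero and $\limsup_te_t\leq C\kappa\log(1/\kappa)$.
\item[(ii)] If signals are regular and $\kappa\geq1/10$, the record collapses under myopic pricing.
\end{enumerate}
\end{proposition}

For regular signals and $1/10\leq\kappa<1/6$, a low constant fee therefore earns a permanent stream of revenue, while myopic revenue tends to zero. The myopic markup excludes the best informed of the potential buyers, whose entries would be most valuable later. We do not claim that $1/10$ is the exact threshold for myopic pricing.

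\subsection{The limit of any recording rule}

A general \emph{recording rule} produces an entry from the buyer's signal, the archive and independent noise. It may vary with the date. It treats the two directions symmetrically and records nothing about nonbuyers. We retain the purchase decision \eqref{eq:cutoff} with a positive effective fee, so buyers are not paid for their reports. For the impossibility result we impose no incentive constraint on what a buyer reveals.

One such rule is the \emph{instruction rule}. After paying, the buyer states a number $\hat s$. The provider records it and implements $\sgn(\hat s+M_t)$. This is the strategy method of experimental economics \citep{selten1967}, applied to the contents of the archive. Stating $\hat s=S$ produces the action the buyer would have taken after reading. It is therefore optimal, and the value of purchase remains $V_t$. We assume that buyers choose this optimal statement. The appendix shows that it is the only optimal statement whenever the support of $M_0$ is a nondegenerate interval.

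\begin{theorem}\label{thm:limit}
Fix any signal distribution.
\begin{enumerate}
\item[(i)] If $\kappa\geq1/4$, the record collapses for every recording rule, every founding record and every schedule of positive fees.
\item[(ii)] If $\kappa<1/4$ and the founding record is informative, there is $\bar c>0$ such that each constant fee $c\in(0,\bar c)$ sustains the record under the instruction rule.
\end{enumerate}
\end{theorem}

A buyer is never more confident than the ceiling, so even her whole signal can at most double it. If depreciation halves confidence in each period, better elicitation cannot save the record. The population may still be very well informed, and publishing the independent action of one unselected individual per period would keep the error bounded below one half for every $\kappa<1/2$.

\section{Outside information and informed prices}\label{sec:outside}

Theorem~\ref{thm:final} rests on the most confident possible history and on prices that reveal nothing. This section relaxes each feature in turn.

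\subsection{Occasional information from outside}

Suppose that at the end of each period an independent coin succeeds with probability $\rho$. The archive then receives an additional symmetric observation about the current state. This could be a nonbuyer's action, the provider's own research, or the state itself. The outcome of the coin is seen only by those who buy. The ceiling need no longer decline, but demand may still vanish.

\begin{proposition}\label{prop:outside}
Suppose that buyers contribute final actions, \eqref{eq:condition} holds, and the fee is a constant $c\in(0,1/2)$. If
\begin{equation}
 \rho\leq\frac{4\kappa c}{(1-2\kappa)(1-2c)},
 \label{eq:rho}
\end{equation}
then $\beta_t\leq\lambda^t\beta_0$, whatever the quality of the outside observations. If \eqref{eq:rho} fails and outside observations reveal the state, the fee sustains the record.
\end{proposition}

With a fixed state and unbounded beliefs, KL's Proposition~4 shows that any constant positive rate of sampling nonbuyers gives complete learning. Here the rate must be at least of order $\kappa c$ merely to keep a market. When outside observations reveal the state, \eqref{eq:rho} is also the threshold for an archive with no customer entries. Customers' final actions then add nothing to the range of sustainable fees.

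\subsection{A provider who sees the archive}

Now let the provider read the archive and choose a positive fee and a public message as arbitrary, possibly random, functions of it. The message may be a free preview. Individuals know this policy and update by Bayes' rule. We also drop symmetry of the signals and the founding record. Purchases can now be informative, and we assume that they are public. Fees, messages and purchase decisions are all retained in the archive.

\begin{proposition}\label{prop:public}
In this environment, suppose that there are single arrivals, buyers contribute final actions, and $f_+(x)=e^xf_-(x)$ is log-concave. Under every policy, almost surely, the value of access to every type in period $t\geq1$ is at most
\[
 \tfrac12\lambda^{t-1}\log\frac{1-\kappa}{\kappa}.
\]
Almost surely there are finitely many sales and $M_t\to0$.
\end{proposition}

The role of the ceiling is now played by the range of log odds that an outsider considers possible. Disclosure cannot widen this range, a final action cannot widen it, and time shrinks it.\footnote{Public purchase dates would also affect the positive results for single arrivals. A long observed run without sales would push the value of access below a constant fee for good. This cannot happen with a queue, where every period with positive demand has a sale.}

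\section{Conclusion}\label{sec:conclusion}

A paid record draws its new evidence from people who are less confident than it might be. When the state changes, this restriction determines whether the record survives. With log-concave signals, final actions offset no depreciation at all, preliminary choices offset switching probabilities below $1/6$, and the buyer's entire signal offsets switching probabilities below $1/4$.

These numbers refer to a symmetric binary model with at most one entry per period, in which each buyer has the use of the whole archive. Simultaneous buyers and asymmetric environments with hidden purchases are outside our results. Within the model, a provider facing $\kappa\geq1/4$ must obtain evidence from someone other than a paying customer, or must pay for what its customers report.

\clearpage
\appendix
\section{Proofs and additional calculations}

\subsection{Entry and updating}

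\begin{proof}[Proof of Lemma~\ref{lem:entry}]
Suppose that $\HH_t$ is a symmetric experiment about $\theta_t$. Then $|M_t|$ is independent of $(\theta_t,S)$. Given $|M_t|=m$, the sign of $M_t$ is correct with probability $(1+m)/2$ in either state, independently of $S$. A reader follows the stronger of the two beliefs, so her accuracy is $(1+\max\{m,s\})/2$. Subtracting $(1+s)/2$ and averaging gives \eqref{eq:value}.

The function $V_t$ is continuous, strictly decreasing where positive, and zero at $k_t$. This gives \eqref{eq:cutoff}, with $\beta_t<k_t$ if $k_t>0$. In particular $\beta_t<1$. The cutoff is deterministic and $|S|$ is independent of $(\theta_t,\HH_t)$, so purchases carry no information. Since entry and recording are symmetric, $\HH_{t+1}$ is symmetric too. The lemma follows by induction.
\end{proof}

For an interval $I$ of positive probability, let $\mu(I)=\E[S\mid S\in I]$ under the unconditional law. We have $\Pp(S\in I\mid\theta)=\Pp(S\in I)[1+\theta\mu(I)]$. Hence an entry that locates the buyer's signal in $I$ gives
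\begin{equation}
 M_t'=M_t\oplus\mu(I).
 \label{eq:update}
\end{equation}
With a queue, both conditional probabilities are divided by $D(\beta_t)$, which does not affect the update. A period without a sale has $M_t'=M_t$.

Put $r(\beta)=\mu([0,\beta])$ and $r(0)=0$. This is the strength of a preliminary choice at cutoff $\beta$, and it is nondecreasing in $\beta$.

\begin{lemma}\label{lem:regular}
For regular signals, $s(1-s^2)D'(s)\leq D(s)$ on $(0,\bar s)$, and $r(\tanh y)\leq\tanh(y/2)$ for all $y>0$.
\end{lemma}

\begin{proof}
Let $s=\tanh y$. By \eqref{eq:signals}, $|X|$ has density $2\cosh(x/2)g(x)$. For $s<\bar s$, therefore,
\[
 D(s)=\int_0^{2y}2\cosh(x/2)g(x)\,dx\geq4g(2y)\sinh y=s(1-s^2)D'(s).
\]
Next, $\tanh(x/2)$ is increasing and $g$ is nonincreasing, so they have nonpositive covariance under the weight $\cosh(x/2)$ on $[0,2y]$. Thus
\[
 r(s)=\frac{\int_0^{2y}\sinh(x/2)g(x)\,dx}{\int_0^{2y}\cosh(x/2)g(x)\,dx}
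 \leq\frac{\cosh y-1}{\sinh y}=\tanh(y/2).\qedhere
\]
\end{proof}

\subsection{Final actions}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Let the cutoff be $\beta>0$ and the belief be $m$. By symmetry take $m\geq0$. If $m\geq\min\{\beta,\bar s\}$, the belief does not move. We may therefore replace $\beta$ by $\min\{\beta,\bar s\}$ and assume $m<\beta$.

A negative action locates $S$ in $[-\beta,-m]$, and \eqref{eq:update} puts the new belief in $[-\beta,0]$. A positive action gives the positive belief
\[
 u(m)=m\oplus\mu([-m,\beta])=\frac{mA+B}{A+mB},\qquad
 A=D(\beta)+D(m),\quad B=\int_m^\beta s\,dD(s).
\]
So $\beta-u(m)$ has the sign of $\Delta(m)=(\beta-m)A-(1-m\beta)B$. Integrating $B$ by parts,
\begin{equation}
 \Delta(m)=\beta(1-m^2)D(m)-m(1-\beta^2)D(\beta)+(1-m\beta)\int_m^\beta D(s)\,ds.
 \label{eq:delta}
\end{equation}

Let $h(s)=s^2/(1-s^2)$. Since $h'/h=2/[s(1-s^2)]$, condition \eqref{eq:condition} says that $D/h$ is nonincreasing. With $\psi=D(\beta)/h(\beta)$, it gives $D\geq\psi h$ on $[0,\beta]$. Substituting in \eqref{eq:delta},
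\[
 \Delta(m)\geq\psi\left[(1-m\beta)\int_m^\beta h(s)\,ds-m\beta(\beta-m)\right].
\]
Because $h$ is convex and increasing,
\[
 \frac1{\beta-m}\int_m^\beta h(s)\,ds\geq h\Bigl(\frac{m+\beta}2\Bigr)\geq h\bigl(\sqrt{m\beta}\bigr)=\frac{m\beta}{1-m\beta}.
\]
Hence $\Delta(m)\geq0$, which proves the first assertion.

For the second, \eqref{eq:delta} gives $\Delta(\beta)=0$ and $\Delta'(\beta)=\beta(1-\beta^2)D'(\beta)-2D(\beta)$. If this derivative is positive, then $\Delta(m)<0$ for $m$ slightly below $\beta$. The last assertion follows from Lemma~\ref{lem:regular}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:final}]
(i) Beliefs with $|M_t|\geq\beta_t$ do not move. Lemmas~\ref{lem:entry} and~\ref{lem:cross} therefore give $|M_t'|\leq\max\{|M_t|,\beta_t\}\leq k_t$, and $k_{t+1}\leq\lambda k_t$ by \eqref{eq:decay}. The reverse inequality follows from $\E[M_{t+1}\mid\HH_t]=\lambda M_t$. This proves \eqref{eq:collapse}. A sale in period $t$ requires $c_t<V_t(0)\leq\lambda^tk_0/2$, and these bounds sum to $k_0/(4\kappa)$.

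(ii) Choose $\beta\in(0,\bar s)$ at which \eqref{eq:condition} fails, and let $u(m)=m\oplus\mu([-m,\beta])$ on $(-\beta,\beta)$. This function is continuous, exceeds $m$, and has limits $0$ at $-\beta$ and $\beta$ at $\beta$. By Lemma~\ref{lem:cross}, $u>\beta$ on some interval $J=[m_1,m_2]$ with $0<m_1<m_2<\beta$. For all $\lambda$ close enough to one,
\begin{equation}
 \lambda\min_Ju>\beta,\qquad \lambda m_2\geq m_1,\qquad \min_{m\in[0,m_1]}[\lambda u(m)-m]>0.
 \label{eq:three}
\end{equation}
Fix such a $\lambda$. Any symmetric law $\pi$ on $(-1,1)$ is the law of $M_0$ for a founding record, namely one that draws $m$ from $(1+\theta_0m)\pi(dm)$.

First let $M_0$ be uniform on $(-1,1)$, and put $\gamma=\lambda u(m_1)>\beta$. Suppose that the support of $M_t$ contains $[-\gamma,\gamma]$. Then $c_t=V_t(\beta)$ is positive and induces cutoff $\beta$. A positive action has positive probability at every belief in $(-\beta,\beta)$, and the image of that interval under the continuous map $\lambda u$ contains $(0,\gamma]$. By symmetry, the support of $M_{t+1}$ again contains $[-\gamma,\gamma]$. Induction gives the required fee schedule under either protocol.

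Now consider single arrivals. With the cutoff held at $\beta$, the belief is a Markov chain on $[-\lambda,\lambda]$. Its transition law is weakly continuous in $m$. At $\pm\beta$ this holds because the probability of disagreement and the update after agreement both tend to zero. The chain therefore has an invariant law $\pi$, which we may take symmetric by averaging it with its reflection.

From any $m\in[0,\beta]$, the chain exceeds $\beta$ in finitely many steps with positive probability. Indeed, by \eqref{eq:three}, finitely many positive actions take it to at least $m_1$. If it is then above $m_2$, periods without a sale bring it into $J$ without skipping that interval. Each such period has probability $1-D(\beta)>0$. One more positive action takes it above $\beta$. The case $m<0$ is symmetric. An invariant law thus cannot be concentrated on $[-\beta,\beta]$, so
\[
 c=\tfrac12\int(|m|-\beta)_+\,\pi(dm)>0.
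\]
If $M_0$ has law $\pi$, the constant fee $c$ induces cutoff $\beta$ and reproduces $\pi$ in every period.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:open}]
Let $\Gamma(m)$ be the variance of $M_t'$ given $M_t=m$. It does not depend on $\kappa$. With unbounded beliefs, it is continuous and positive on $(-1,1)$. For $v_t=\E M_t^2$,
\[
 v_{t+1}=\lambda^2[v_t+\E\Gamma(M_t)]\geq v_t+\E\Gamma(M_t)-4\kappa.
\]
Fix $\eta\in(0,1/2)$ and let $w>0$ be the minimum of $\Gamma$ on $\{m^2\leq1-\eta\}$. If $v_t\leq1-2\eta$, this set has probability at least $\eta$. For $\kappa\leq\eta w/8$, the sequence $v_t$ thus rises by at least $\eta w/2$ whenever $v_t\leq1-2\eta$, and it never falls by more than $4\kappa$. So $\liminf_tv_t\geq1-2\eta-4\kappa$. Finally, $e_t\leq(1-v_t)/2$ and $\eta$ is arbitrary.
\end{proof}

\subsection{The two thresholds}

Both survival results follow from one lemma.

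\begin{lemma}\label{lem:renew}
Let $\beta,a,p\in(0,1)$ and $F(m)=\lambda(m\oplus a)$. Suppose that $F(\beta)>\beta$, that $k_0>\beta$, and that in every period with $\beta_t\geq\beta$,
\begin{equation}
 \Pp\bigl(|M_{t+1}|\geq F(|M_t|)\bigm|\HH_t\bigr)\geq p.
 \label{eq:renew}
\end{equation}
Then there is $\bar c>0$ such that every constant fee $c\in(0,\bar c)$ gives $\beta_t\geq\beta$ for all $t$.
\end{lemma}

\begin{proof}
The function $F$ is increasing and concave on $[0,1]$, with $F(0)>0$ and $F(\beta)>\beta$. Hence $F(m)-m$ has a positive minimum on $[0,\beta]$, and some iterate satisfies $F^n(0)>\beta$. Choose $m_*$ with
\[
 \beta<m_*<\min\{k_0,F(\beta),F^n(0)\}.
\]
Then $F(m_*)\geq m_*$ and $q=\Pp(|M_0|\geq m_*)>0$. Put $\bar c=qp^n(m_*-\beta)/2$ and fix $c<\bar c$.

Suppose that all cutoffs before period $t$ are at least $\beta$. If $t\geq n$, applying \eqref{eq:renew} to the last $n$ periods gives $\Pp(|M_t|\geq m_*)\geq p^n$. If $t<n$, applying it from period zero on the event $|M_0|\geq m_*$ gives $\Pp(|M_t|\geq m_*)\geq qp^t$. In both cases $V_t(\beta)\geq\bar c>c$, so $\beta_t\geq\beta$. This completes the induction.
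\end{proof}

For the collapse results, we use the following observation. Suppose that $R>1$, $\lambda R\leq1$, and
\begin{equation}
 k_{t+1}\leq\lambda\tanh(R\artanh k_t)\qquad\text{for all }t\geq1.
 \label{eq:recursion}
\end{equation}
Here $k_t\leq\lambda<1$. By strict concavity of $\tanh$ on the positive half-line, the right side is a continuous function of $k_t$ that is strictly below $k_t$ whenever $k_t>0$. So $k_t$ is nonincreasing from period one, and its limit must be zero.

\begin{proof}[Proof of Theorem~\ref{thm:prelim}]
Let $M_t=m\geq0$; the other case is symmetric. A positive preliminary choice is always followed by a positive revised choice. The pair locates $S$ in $[0,\beta_t]$ and gives $M_t'=m\oplus r(\beta_t)$. Every other pair locates $S$ in a subinterval of $[-\beta_t,0]$ and gives $M_t'\in[-\beta_t,m]$.

(i) The density $D'$ is continuous and positive at zero, so $r(\beta)/\beta\to1/2$ and $[\beta\oplus r(\beta)]/\beta\to3/2$ as $\beta\downarrow0$. Since $\lambda>2/3$, there is a positive $\beta<\min\{k_0,\bar s\}$ with $\lambda[\beta\oplus r(\beta)]>\beta$. Suppose that $\beta_t\geq\beta$. Given the archive, the first arrival has $S\in(0,\beta)$ with probability at least $D(\beta)/2$. She then buys, and $M_t'=m\oplus r(\beta_t)\geq m\oplus r(\beta)$. Lemma~\ref{lem:renew} applies with $a=r(\beta)$ and $p=D(\beta)/2$.

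(ii) The updates above and $\beta_t\leq k_t$ imply
\begin{equation}
 k_{t+1}\leq\lambda[k_t\oplus r(\beta_t)].
 \label{eq:prelimceiling}
\end{equation}
If $k_t=\tanh y$, Lemma~\ref{lem:regular} gives $r(\beta_t)\leq r(k_t)\leq\tanh(y/2)$. Thus \eqref{eq:recursion} holds with $R=3/2$, and $\lambda R\leq1$ when $\kappa\geq1/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
(i) After a sale, the expectation of $\theta_t$ given the archive, the buyer's signal and the noise is $M_t\oplus S$. Its absolute value is at most $k_t\oplus k_t$. The belief $M_t'$ is a conditional average of this quantity and obeys the same bound. Without a sale, $|M_t'|\leq k_t$. Hence \eqref{eq:recursion} holds with $R=2$, and $\lambda R\leq1$ when $\kappa\geq1/4$.

(ii) Since $\lambda>1/2$, there is a positive $\beta<\min\{k_0,\bar s\}$ with $\lambda(\beta\oplus\beta)>\beta$. By continuity, $\lambda(\beta\oplus a)>\beta$ for some $a\in(0,\beta)$. Suppose that $\beta_t\geq\beta$ and, by symmetry, that $M_t\geq0$. The first arrival has $S\in(a,\beta)$ with conditional probability at least $p=[D(\beta)-D(a)]/2$. She buys, and $M_t'=M_t\oplus S\geq M_t\oplus a$. Lemma~\ref{lem:renew} applies.
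\end{proof}

We next verify the claim about strict incentives under the instruction rule. The joint law of $(M_t,S)$ has the positive density $1+ms$ with respect to the product of its marginals. If $M_t$ has support $[-k_t,k_t]$, the update $M_t\oplus S$ therefore gives $M_{t+1}$ the support $[-k_{t+1},k_{t+1}]$. Every buyer has $|S|<k_t$. A statement $\hat s\neq S$ leads to a strictly inferior action whenever $M_t$ lies strictly between $-S$ and $-\hat s$, and this event has positive probability.

Regularity cannot simply be dropped from Theorem~\ref{thm:prelim}(ii). Given $\kappa<1/4$, choose $\beta<k_0$ with $\lambda(\beta\oplus\beta)>\beta$. If signal strengths are sufficiently concentrated just below $\beta$, then $\lambda[\beta\oplus r(\beta)]>\beta$, and Lemma~\ref{lem:renew} applies to preliminary choices as well.

\subsection{Pricing}

\begin{proof}[Proof of Proposition~\ref{prop:pricing}]
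A myopic provider chooses the cutoff to maximize the continuous function $V_t(s)D(s)$ on $[0,1]$. If $V_t$ is identically zero, any positive fee is optimal and there are no sales.

(i) There are $\eta,\beta>0$, independent of $\kappa$, such that $V_t\geq V_0-\eta$ on $[0,1]$ implies $\beta_t\geq\beta$. For a constant fee $c$, choose them so that $V_0(\beta)-\eta>c$. For myopic pricing, take $s_0>0$ with $V_0(s_0)>0$ and set $\eta=V_0(s_0)/3$. The fee $\eta$ then earns at least $\eta D(s_0)$. A fee with positive demand is at most $1/2$, so the optimal cutoff satisfies $D(\beta_t)\geq2\eta D(s_0)$. This defines $\beta$.

Put $d=D(\beta)r(\beta)$. Suppose that the cutoffs in the $n$ periods before $t$ are at least $\beta$. Let $Z_j$ be the preliminary choice in period $j$, with $Z_j=0$ if there is no sale. The state is constant from $t-n$ to $t$ with probability at least $1-n\kappa$. Given any such path of states, the $n$ variables $\theta_tZ_j$ are independent, lie in $[-1,1]$, and have means at least $d$. By Hoeffding's inequality, their sum is nonpositive with probability at most $e^{-nd^2/2}$. A reader could follow the sign of $\sum_jZ_j$, so
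\begin{equation}
 e_t\leq n\kappa+e^{-nd^2/2}.
 \label{eq:window}
\end{equation}

Fix $n$ with $e^{-nd^2/2}\leq\eta/2$, and let $\kappa\leq\eta/(2n)$. For $t<n$, Jensen's inequality and $\E[M_t\mid\HH_0]=\lambda^tM_0$ give $V_t\geq V_0-(1-\lambda^t)/2\geq V_0-\eta$. For $t\geq n$, if all earlier cutoffs are at least $\beta$, then \eqref{eq:value} and \eqref{eq:window} give
\[
 V_t(s)\geq\tfrac12(1-s)-e_t\geq V_0(s)-\eta.
\]
By induction, all cutoffs are at least $\beta$. Thus \eqref{eq:window} holds for every window length $n\leq t$. Taking $n=\lceil2d^{-2}\log(1/\kappa)\rceil$ proves the error bound.

(ii) Let $t\geq1$, $k_t=\tanh y>0$ and $s_*=\tanh(y/2)$. If $s_*\leq s<m\leq k_t$, then
\[
 m-s\leq(s\oplus s)-s=\frac{s(1-s^2)}{1+s^2}<s(1-s^2).
\]
For $s<\bar s$, Lemma~\ref{lem:regular} now gives $(m-s)D'(s)<D(s)$. For $s\geq\bar s$, $D$ is constant. So for each $m\leq k_t$, the function $(m-s)_+D(s)$ is strictly decreasing on $[s_*,1]$ while it is positive. Averaging over $m=|M_t|$ shows that the myopic cutoff is at most $s_*$. Lemma~\ref{lem:regular} gives $r(\beta_t)\leq\tanh(y/4)$, and \eqref{eq:prelimceiling} yields \eqref{eq:recursion} with $R=5/4$. Finally, $\lambda R\leq1$ when $\kappa\geq1/10$.
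\end{proof}

\subsection{Outside information and an informed provider}

\begin{proof}[Proof of Proposition~\ref{prop:outside}]
Here let $M_t'$ denote the belief after the sale stage and before the coin. Lemma~\ref{lem:cross} and the absence of updating outside the cutoff give $(|M_t'|-\beta_t)_+=(|M_t|-\beta_t)_+$. If the coin fails, $M_{t+1}=\lambda M_t'$. If it succeeds, $|M_{t+1}|\leq\lambda$. Since $V_t(\beta_t)\leq c$,
\[
 V_{t+1}(\lambda\beta_t)\leq G(c),\qquad\text{where }G(v)=\lambda[(1-\rho)v+\rho/2].
\]
The inequality $G(c)\leq c$ is equivalent to \eqref{eq:rho}. It implies $\beta_{t+1}\leq\lambda\beta_t$ by \eqref{eq:cutoff}.

If outside observations reveal the state, then $\E|M_t'|\geq\E|M_t|$ gives $V_{t+1}(0)\geq G(V_t(0))$, with equality in the absence of customer entries. The map $G$ is an increasing contraction, and its fixed point exceeds $c$ exactly when \eqref{eq:rho} fails. In that case $\liminf_tV_t(0)>c$. Since $V_t(s)\geq V_t(0)-s/2$, we obtain $\liminf_t\beta_t>0$.
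\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:public}]
Work with the log odds $L_t=2\artanh M_t$. The passage of time maps $l$ to $\phi(l)=2\artanh(\lambda\tanh(l/2))$. This map fixes zero and satisfies $0<\phi'\leq\lambda$ and $|\phi|\leq\ell$, where $\ell=\log[(1-\kappa)/\kappa]$. We construct publicly known intervals that contain $L_t$ and have widths $w_t\leq2\ell\lambda^{t-1}$, starting with $[-\ell,\ell]$ at $t=1$.

Let $[a,b]$ be the interval in period $t$. The fee and message do not change $L_t$, because they are generated from the archive and independent noise. Access has no value to a type $x\notin[-b,-a]$. For any other type, the log odds after access are at most $w_t$ in absolute value. Her accuracy is then at most $1/2+w_t/4$, and access is worth at most $w_t/4$.

The payoff with access is convex in the probability that the individual assigns to the positive state before purchase. The value of access is therefore convex on each side of $1/2$. It is nonnegative and vanishes at $0$ and $1$, so it rises and then falls, strictly where positive. Up to null sets, the buyers thus form a publicly known interval $I=[y,z]\subset[-b,-a]$, which we take within the signal support. For a set $C$ of positive probability, write $\Lambda(C)=\log[\Pp_+(X\in C)/\Pp_-(X\in C)]$.

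If there is no sale, every possible value of $L_t$ is shifted by $\Lambda(I^c)$. We claim that after a sale the log odds lie in $[a,b]+\Lambda(I)$. Put $v=-L_t$. If $v\notin(y,z)$, all buyers act alike and the increment is $\Lambda(I)$. If $v\in(y,z)$, a positive action gives log odds
\[
 U(v)=\log\E_-[e^{X-v}\mid v\leq X\leq z]\geq0.
\]
The density $f_-$ is log-concave, so the conditional law of $X-v$ decreases in the likelihood-ratio order as $v$ increases. Hence $U(v)\leq U(y)=\Lambda(I)-y\leq\Lambda(I)+b$. Also $a+\Lambda(I)\leq a+z\leq0\leq U(v)$. In the same way, a negative action gives
\[
 \Lambda(I)+a\leq\Lambda(I)-z\leq\log\E_-[e^{X-v}\mid y\leq X\leq v]\leq0\leq\Lambda(I)+b.
\]
This proves the claim. Since the purchase decision is public, the end-of-period log odds lie in a publicly known interval of width $w_t$. Applying $\phi$ gives $w_{t+1}\leq\lambda w_t$, and the bound on the value of access follows.

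Log-concave densities are bounded, so in either state the conditional probability of a sale is at most a constant times $w_t$. By the Borel--Cantelli lemma there are finitely many sales. The same bound shows that the increments $\Lambda(I^c)$ tend to zero. After the last sale, $|L_{t+1}|\leq\lambda(|L_t|+o(1))$, and so $L_t\to0$.
\end{proof}

\end{document}
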